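\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\aR}{\alpha_\mathrm{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\head}[1]{\medskip\noindent{\em #1}}

\title{The unit-propagation threshold is a transition to chaos\\
for the first solution of random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random $K$-SAT formula, $K\ge3$, with $N$ variables and a Poisson
number of clauses of mean $\alpha N$. The simplest search algorithm based on
unit propagation stops working at a ratio $\aR$, equal to $8/3$ for $K=3$.
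We prove that $\aR$ is a phase transition of the formula itself, undergone by
its lexicographically first solution. For $\alpha<\aR$, this solution is
found in linear time with high probability, and local rules approximate it
to any accuracy. For every $\alpha>\aR$ at which the formula is satisfiable
with high probability, it is chaotic: with probability bounded away from
zero, a single additional random clause changes a positive fraction of its
$N$ values. As a consequence, the degree of the polynomials needed to
approximate it jumps from $O(1)$ to $\Omega(N)$ at $\aR$.
\end{abstract}

\head{Introduction.}
Deroulers and Monasson \cite{DM,DM2} studied search algorithms for random
Satisfiability that alternate free choices with unit propagation (UP). Each
of these succeeds with finite probability up to some ratio of clauses per
variable, and fails beyond it. They argued that the critical behaviour is
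universal, while the location of the threshold depends on the algorithm. For
the simplest one, called R, the threshold on 3-SAT is $8/3$ \cite{CF}. Better
heuristics work at larger ratios \cite{FS,KKL}, so this number seems to say
something about R and nothing about the formula.

We show that it marks a phase transition of the formula. When R succeeds, it
returns the first solution in the lexicographic order defined by its choices.
The same solution is returned by backtracking with a fixed order of the
variables, and computing it is NP-hard in the worst case \cite{Kr}. We prove
that it is a local function of the clauses below the threshold of R, and that
above the threshold one clause can change it macroscopically. For this task,
no local rule, stable algorithm or polynomial of sublinear degree goes further
than UP.

The closest earlier results concern random XORSAT. Ricci-Tersenghi and
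Semerjian predicted \cite{RS}, and Chatterjee et al.\ proved \cite{CC}, that
its decimation process acquires phase transitions exactly at the ratio where
UP fails. The equation of state and the potential met below are the same as
theirs, but the linear algebra behind their proofs has no counterpart for SAT.
Disorder chaos in diluted spin glasses was established in \cite{CP}, at large
connectivity and for a perturbation of a positive fraction of the couplings.
Sensitivity of Gibbs measures to single clauses is derived from clustering in
\cite{ZSSJ} and \cite[App.~D.4]{Cond}. Low-degree polynomials are known not to
find any solution of $K$-SAT when $K$ is large and the ratio exceeds that of
the best known algorithm by a constant factor \cite{BH,HS}. The task considered
here is more demanding, and its threshold is obtained exactly for every
$K\ge3$.

\head{Definitions of the task, algorithm and order parameter.}
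Fix $K\ge3$ and $\alpha>0$. The formula $F$ has $N$ variables, with values
$+1$ (true) or $-1$ (false), and a Poisson number of clauses of mean
$\alpha N$. The clauses are independent and uniform among the $2^K\binom NK$
possibilities. Variable $v\in\{1,\dots,N\}$ has the \emph{label} $t_v=v/N$.
For two assignments we write $\sigma<\sigma'$ if $\sigma$ is true at the first
variable where they differ. The task is to compute the first solution
$\sigma^*=\sigma^*(F)$; we put $\sigma^*=0$ if there is none. The order
parameter is
\[
 \chi_N=\frac1N\,\E\,\dist\big(\sigma^*(F),\,\sigma^*(F+C)\big),
\]
where $C$ is one more random clause and $\dist$ is the Hamming distance. The
laws of $F+C$ and $F$ are at total variation distance $o(1)$. We write w.h.p.\
for ``with probability tending to one''.

A \emph{round} of R sets the first unassigned variable $v$ to true and then
applies UP: while some clause has all its literals false except for an
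unassigned one, that literal is made true. By the symmetry of the ensemble,
this is equivalent to choosing $v$ and its value at random as in \cite{DM}.
We use a variant $\mathrm R_1$. If the trial $v=+1$ falsifies a clause,
$\mathrm R_1$ undoes it and tries $v=-1$, and it gives up if this fails too.
Every value $-1$ that it assigns is implied by $F$ and the values of earlier
variables. Hence it returns $\sigma^*$ whenever it does not give up. Put
\[
 \Lambda(x)=K\alpha\,(x/2)^{K-1},\qquad
 \delta_2(x)=(1-x)\Lambda'(x),\qquad
 \aR=\frac{2^{K-1}}K\Big(\frac{K-1}{K-2}\Big)^{K-2}.
\]
As in \cite{DM}, $\delta_2(x)$ is the branching ratio of UP when a fraction
$x$ of the variables is assigned. Its maximum on $[0,1]$ is $\alpha/\aR$.

A \emph{local rule} gives each variable a value which is a fixed function of
the clauses and labels within a fixed distance of it. An algorithm, possibly
randomized, is \emph{stable} if adding a random clause, with the same random
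bits, changes $o(N)$ of its $N$ outputs on average. Local rules are stable.

\begin{theorem}
{\rm(a)} If $\alpha<\aR$, then w.h.p.\ $\mathrm R_1$ returns $\sigma^*$ in
time $O(N)$. For every $\eta>0$, some local rule differs from $\sigma^*$ on at
most $\eta N$ variables on average when $N$ is large. In particular
$\chi_N\to0$.

{\rm(b)} If $\alpha>\aR$ and $F$ is satisfiable w.h.p., then
$\liminf_{N\to\infty}\chi_N>0$.
\end{theorem}

\begin{corollary}
Consider maps $f$ to $\mathbb R^N$ that are polynomial in the multiplicities
of the clauses, and let $N$ be large. In case {\rm(a)}, for every $\eta>0$, a
degree independent of $N$ suffices to have $\E\|f-\sigma^*\|^2\le\eta N$. In
case {\rm(b)}, there is $c=c(K,\alpha)>0$ such that $\E\|f-\sigma^*\|^2\ge cN$
for all $f$ of degree at most $cN$, and every stable algorithm errs on at
least $cN$ variables on average.
\end{corollary}

The hypothesis of (b) holds for instance when $K=3$ and $8/3<\alpha<3.52$
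\cite{KKL}. For large $K$ it holds from $\aR\sim e\,2^{K-1}/K$ up to
$(1-o(1))\,2^K\ln2$ \cite{AP}.

We use some standard facts. Seen from a uniform variable, $F$ converges
locally to the \emph{Poisson tree}. In this tree each variable has a uniform
label in $[0,1]$ and a Poisson$(K\alpha)$ number of child clauses, and each
clause has $K-1$ child variables. The value $J_{C,v}$ of $v$ that satisfies
$C$ is a fair sign. All these choices are independent. Local convergence
implies that only $o(N)$ variables lie within a fixed distance of any set of
size $o(N)$. Sums over child clauses are computed with the Mecke formula
\cite{LP}: the expected sum equals $K\alpha$ times the expected term of one
additional independent clause.

\head{Analysis of the algorithm ($\alpha<\aR$).}
Fix $\delta$ with $\alpha/\aR<\delta<1$. By symmetry we may draw the order of
the variables at random and disclose it gradually. Each round then starts from
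a uniform choice $v$ among the $n$ unassigned variables. Repetitions of a
clause play no role here. Between rounds, call a possible clause \emph{alive}
if it is not satisfied and has at least two unassigned variables. Its length
and its incidences refer to those variables only. The alive clauses with a
prescribed unassigned part of length $k$ have total intensity $O(N^{1-k})$.
For $k=2$ this intensity is at most $\delta/(2n)$.

Whenever a first trial fails, we record the first, in a fixed list, of the
minimal sets of alive clauses of $F$ on which it fails. Let $W$ be the set of
recorded clauses. Condition on the past choices, assignments and records, and
on which of the clauses that are not alive belong to $F$. The outcome of a
successful trial depends only on clauses that are no longer alive after it. A
record says that one set is present and that certain other sets are not
entirely present. So the alive clauses outside $W$, which we call
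\emph{fresh}, follow their original product law conditioned on a decreasing
event. By Harris's inequality \cite{Harris}, we may drop this conditioning
when bounding the mean of an increasing function from above.

Suppose that $|W|\le\ln N$, and that every component of the variable--clause
incidence graph of the alive part of $W$ has at most one cycle. Take as
\emph{seeds} $v$ and the unassigned variables of $W$, and let $P$ initially
contain both literals of each seed. A fresh clause \emph{fires} when the
negations of all its literals but one are in $P$; the remaining literal is
then added to $P$. Continue until nothing changes. Both trials use only
clauses of $W$ and clauses that fire. Let
\[
 \kappa=\mathbf 1\{v\text{ occurs in }W\}
 +\sum_{C\text{ fires}}(\text{length of }C-1)
 -\#\{\text{variables reached, other than seeds}\}.
\]
Both $\kappa$ and $|P|$ increase with the set of fresh clauses. Explore the
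literals of $P$ one at a time. The clauses of length 2 reaching a new variable
have intensity at most $\delta$ per literal, and leave $\kappa$ unchanged.
Those that raise $\kappa$ by $j\ge1$ have intensity $O((|P|/N)^j)$. Comparison
with a subcritical branching process gives
\begin{equation}\label{kappa}
 \Prob\big(\kappa\ge j\ \text{ or }\ |P|>\ln^2N\big)
 \le\frac{(\ln N)^{O(1)}}{n\,N^{j-1}},\qquad j=1,2.
\end{equation}
We stop the analysis at the first round with $\kappa\ge2$, $|P|>\ln^2N$ or
$|W|>\ln N$. Since $n$ decreases at each round, w.h.p.\ neither of the first
two conditions causes a stop.

If $\kappa=0$, the clauses that fire form disjoint trees, one for each seed,
and the first trial succeeds. If $\kappa=1$, the tree of $v$ gains at most one
cycle or one link to another tree. In both cases the component of $v$,
including the clauses of $W$, has at most one cycle. Any $k$ of its clauses
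then involve at least $k$ variables, so it is satisfiable by Hall's theorem.
Thus the two trials cannot both fail, and the assumption on the cycles of $W$
is preserved.

In a newly recorded set, every variable other than $v$ occurs with both
signs. The set is therefore a cycle joined to $v$ by a path. The junction is
not a clause of length 3, since UP would stop there. So the set is a chain of
implications $v\to\dots\to\ell\to\dots\to\bar\ell$. Its fresh clauses form an
initial segment, which ends on a variable of $W$ or on a variable already
visited. The mean number of such segments with $k\ge1$ clauses is
$\delta^{k-1}O(|W|+k)/N$. Hence $|W|$ grows on average by $O(|W|+1)/N$ per
round, and its mean stays bounded. We conclude that w.h.p.\ the analysis is
never stopped, and $\mathrm R_1$ returns $\sigma^*$.

Call the rounds with $\kappa=1$ \emph{special}. By (\ref{kappa}) they involve
$(\ln N)^{O(1)}$ variables in total, w.h.p. Failed trials therefore cost
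$o(N)$, and the running time is $O(N)$.

We also need to know that values have short derivations. Put $d(u)=1$ if the
variable $u$ starts a round or is assigned in a special one. Otherwise let
$d(u)$ be one plus the sum of $d$ over the other variables of the clause that
forced $u$. Let $S$ be the sum of $d$ over the assigned variables. In a round
with $\kappa=0$, each assigned variable $u$ ends a chain of $k\ge0$ fresh
clauses. Then $d(u)$ is $k+1$ plus the sum of $d$ over the previously assigned
variables of these clauses. The clauses with a given unassigned part of
length 2, weighted by that sum, have intensity $O(S/N^2)$. So $S$ grows on
average by at most
$\sum_k\big[(k+1)\delta^k+k\,\delta^{k-1}O(S/N)\big]=O(1+S/N)$
in such a round. Up to the stop, this gives
\begin{equation}\label{short}
 \E\,S=O(N).
\end{equation}

\head{Local regime ($\alpha<\aR$).}
Give each variable a \emph{time}, the label of the variable that started its
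round. Take any subsequential local limit of $F$ marked with values, times and
derivations. Special rounds are invisible in the limit, and derivations stay
finite by (\ref{short}). The limit is thus an evolution of the Poisson tree up
to time 1, in the following sense. An \emph{evolution up to time $s$} gives
values, and times at most $s$, to some of the variables, so that:
\begin{itemize}\itemsep0pt
\item each variable of label at most $s$ is assigned, no later than its label;
\item if all literals of a clause but one are false, the last one is true, at
a time no later than the latest of theirs;
\item each assigned variable has a finite derivation. Either it is true with
time equal to its label, or it satisfies a clause whose other literals are
false, have shorter derivations, and have latest time equal to its own.
\end{itemize}
We show that evolutions are almost surely unique; this is a form of endogeny
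\cite{AB}. Note that an evolution restricts to an evolution of the subtree of
a child variable, provided the root is unassigned or satisfies the connecting
clause.

Call a value of the root \emph{ambiguous by time $t$} if, for some $s\le t$,
one evolution up to $s$ gives the root that value and another does not.
Suppose that almost surely no value is ambiguous by time $t_0$, as is the case
for $t_0=0$. Let $x$ be the probability that the root is assigned by $t_0$.
The root is unassigned at $t_0$ exactly when its label exceeds $t_0$ and no
child clause has all its child literals false at $t_0$ in their own subtrees.

Let $t=t_0+\Delta$. Call a value \emph{possible} if the root is unassigned at
$t_0$ and takes this value in some evolution up to a time $s\le t$. Let $p_k$
be the mean number of values that are possible with a derivation of depth less
than $k$. Then $p_0=0$ and
\[
 p_{k+1}\le\Delta+(1-x)\big[\Lambda(x+p_k)-\Lambda(x)\big]
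 \le\Delta+\big(\delta+O(p_k)\big)p_k .
\]
So $p=\lim p_k=O(\Delta)$ for small $\Delta$, uniformly in $t_0$.

Now consider two evolutions that disagree at the root. They cannot give it
opposite values at the same time, since that time would be a label in two
disjoint parts of the tree. So at some moment one of them assigns the root and
the other has not yet done so. The assignment is made by a child clause. All
child literals of this clause are false at $t_0$ or possibly false, and for
one of them being false is ambiguous. Both values of the root can be ambiguous
only if there is a second cause: another clause whose child literals may all
become false, or a label in $(t_0,t]$. This has probability $O(\Delta)$. The
mean number $q$ of values ambiguous by time $t$ therefore satisfies
\[
 q\le\big(1-x+O(\Delta)\big)\Lambda'(x+p)\,q\le\big(\delta+O(\Delta)\big)\,q .
\]
Thus $q=0$ for a small $\Delta$ independent of $t_0$, and finitely many steps
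reach time 1.

The limiting value of the root is then a measurable function of the labelled
tree. Up to an arbitrarily small probability, it agrees with a function of a
finite ball in which labels are rounded to a finite grid. This is the required
local rule. Since local rules are stable, $\chi_N\to0$, and (a) is proved.

\head{Chaotic regime ($\alpha>\aR$).}
From now on $F$ is satisfiable w.h.p., and we assume for contradiction that
$\chi_N\to0$ along a subsequence, to which all limits refer. We first show
that this assumption implies the zero-temperature cavity equations \cite{MP},
with fields in an ordered group. These equations force the fraction of frozen
variables to jump, and an isoperimetric inequality restricts where it can do
so. Finally we show that the variables frozen at such a singularity cannot be
flipped by small rearrangements.

For a set $A$ of variables, let $\sigma^A$ be the first solution that differs
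from $\sigma^*$ at every variable of $A$. The \emph{freezing date} of $v$ is
the label of the first variable at which $\sigma^{\{v\}}$ and $\sigma^*$
differ, or $0$ if $\sigma^{\{v\}}$ does not exist. It tells how long a prefix
of $\sigma^*$ is needed to determine $v$.

A variable is \emph{isolated} if it occurs in no clause. W.h.p.\ there are
$(e^{-K\alpha}+o(1))N$ such variables, with equidistributed labels. Truncate a
Poisson tree at depth $r\ge0$. Call its variables of depth $r$ \emph{leaves},
and the others \emph{inner}. To \emph{graft} the tree on $F$, identify the
leaves with uniform variables of $F$ and the inner variables with uniform
isolated variables, then add its clauses. We use two facts.

\smallskip
(G) Graft a fixed number of independent trees. The resulting formula $F^+$,
with the trees marked, is within $o(1)$ in total variation of $F$ with balls
of the same radii marked around independent uniform variables. Indeed, these
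balls are asymptotically disjoint Poisson trees. Deleting their clauses leaves
a formula conditioned only on the $k$ inner variables being isolated. This
biases the law of $F$ by the number of $k$-tuples of isolated variables, which
is concentrated.

\smallskip
(B) Suppose that a property of $F$ and of $k$ independent uniform variables
has probability $q$. Replace each variable by $m$ independent copies. With
probability at least $q^{m^k}$, the property holds for every
\emph{transversal}, that is, for every choice of one copy of each variable.
This is Jensen's inequality applied $k$ times.

\begin{lemma}\label{cost}
Let $V$ consist of a fixed number of independent uniform variables. W.h.p.:
\begin{itemize}\itemsep0pt
\item[{\rm(i)}] for all $A\subset V$, $\sigma^A$ exists, is at distance $o(N)$
from $\sigma^*$, and agrees with $\sigma^*$ on $V\setminus A$;
\item[{\rm(ii)}] there are costs $e_v>0$ such that, for $A,B\subset V$,
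$\sigma^A<\sigma^B$ if and only if $\sum_{v\in A}e_v<\sum_{v\in B}e_v$.
\end{itemize}
The same holds if some of the variables are drawn among the isolated ones.
\end{lemma}

\begin{proof}
Suppose that, with probability bounded below, $\sigma^A$ is missing or at
distance at least $cN$ from $\sigma^*$. Replace each variable of $A$ by $K$
copies, and put on them a clause with random signs. By (B), with probability
bounded below, $\sigma^*$ violates all these clauses and $\sigma^{A'}$ is
missing or far for every transversal $A'$. The first solution of the enlarged
formula is the first of the $\sigma^{A'}$. This contradicts $\chi_N\to0$,
applied $|A|$ times. Since $V\setminus A$ is independent of $F$ and $A$, (i)
follows.

Next we show that w.h.p., for disjoint $A,B,D\subset V$,
\begin{equation}\label{cancel}
 \sigma^A<\sigma^B\iff\sigma^{A\cup D}<\sigma^{B\cup D}.
\end{equation}
If $A$ or $B$ is empty this follows from (i). Otherwise suppose that, with
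probability bounded below, $\sigma^A<\sigma^B$ and
$\sigma^{A\cup D}>\sigma^{B\cup D}$. We may add to this property that (i)
holds and that all labels in $V$ are below $1-\eta$, for a small $\eta>0$.
Take a uniform isolated variable $z$. For each variable of $A$, add a clause
made of $\bar z$ and of $K-1$ copies of that variable with random signs. Do
the same for $B$, with $z$ in place of $\bar z$. This grafts a tree of depth
one whose shape has positive probability. By (G), the value of $z$ in the
first solution changes with probability $o(1)$ when we add $|D|$ random
clauses, one on $K$ copies of each variable of $D$. But by (B), with
probability bounded below, all transversals have the property, all literals on
the copies are false in $\sigma^*$, and $t_z>1-\eta$. The solutions being
compared then differ before $z$. So $z$ is true before the addition and false
after it, a contradiction.

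By (\ref{cancel}), it makes sense to call the vector
$\mathbf 1_B-\mathbf 1_A$ \emph{positive} if $\sigma^A<\sigma^B$. By
(\ref{cancel}) and transitivity, a sum of positive vectors with disjoint
supports is positive. In general this does not imply (ii) \cite{KPS}, so we
use (B) again. By Gordan's theorem of the alternative, if (ii) fails then some
positive vectors $p_1,\dots,p_m$ sum to zero, with $m$ bounded in terms of
$|V|$. Suppose that a fixed such list is positive with probability bounded
below. Take $m$ copies of each variable; with probability bounded below the
list is positive on every transversal. Each variable has as many coefficients
$+1$ as $-1$ in the list. Give distinct copies to these coefficients, using
for the $+1$'s the copies $v$ whose $\sigma^{\{v\}}$ come first. We obtain
positive vectors with disjoint supports, so their sum is positive. But this
sum is also a sum of negative vectors
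$\mathbf 1_{\{v\}}-\mathbf 1_{\{v'\}}$ with disjoint supports. This
contradiction proves (ii).

The last assertion follows by conditioning on an event of probability bounded
below.
\end{proof}

\head{Cavity fields.}
Apply Lemma~\ref{cost} to the variables of a grafted tree. The first solution
of $F^+$ is $\sigma^A$, where $A$ is the cheapest set whose flip satisfies the
clauses of the tree. It can be found by dynamic programming. Consider the
least cost of satisfying the clauses below a variable $v$, given the value of
$v$. Let the \emph{field} $h_v$ be this cost for $v=-1$ minus this cost for
$v=+1$. At a leaf $h_v=\sigma^*_ve_v$, and at an inner variable
\begin{equation}\label{cavity}
 h_v=e_v+\sum_CJ_{C,v}\,u_C,\qquad
 u_C=\min_a\,\max\big(0,\,-J_{C,a}\,h_a\big).
\end{equation}
Here $C$ runs over the child clauses of $v$, and $a$ over the child variables
of $C$. A nonzero $u_C$ is a \emph{warning}, of sign $J_{C,v}$. The field
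$h_v$ is a combination of costs with coefficients $0,\pm1$, in which $e_v$
appears. We write $h$ for the field of the root. In $F^+$ the root takes the
value $\sgn h$, and flipping it costs $|h|$. If $v$ satisfies $C$, or if $C$
is deleted, each child $a$ of $C$ takes the value $\sgn h_a$.

Freezing dates can also be read from the costs. Let $w$ be an additional
isolated variable. Then
\begin{equation}\label{read}
 w\text{ precedes the first difference of }\sigma^A\text{ and }\sigma^B
 \iff e_w>\Big|\sum_{v\in A}e_v-\sum_{v\in B}e_v\Big|.
\end{equation}
So, up to $o(1)$, the label of that first difference depends only on
$\mathbf 1_A-\mathbf 1_B$.

The \emph{description} of a family of marked trees in a formula lists their
shapes, signs and labels, and the values of their variables in the first
solution. It also lists the freezing dates of the roots $v$ and the order of
the corresponding $\sigma^{\{v\}}$. Lastly, for each clause $C$ of the trees,
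it lists the values and freezing dates of the children of $C$ in the formula
with $C$ deleted.

\begin{lemma}\label{self}
Fix the number and depths of the trees, and a bounded continuous function of
their description. Let $a(F)$ be its conditional mean given $F$ for balls
around uniform variables, and $b(F)$ its conditional mean for grafted trees.
Then $a(F)-b(F)\to0$ in probability.
\end{lemma}

\begin{proof}
Graft $m$ independent families, and average the function over them. By (G),
the average is $a(F^+)+O(m^{-1/2})+o(1)$ in $L^1$. By (\ref{cavity}) and
(\ref{read}), each family has w.h.p.\ the same description, up to $o(1)$, as
if it had been grafted alone. So the average is also
$b(F)+O(m^{-1/2})+o(1)$. The same remark, applied to one more family, gives
$b(F^+)=b(F)+o(1)$. As $F^+$ has asymptotically the law of $F$, letting
$m\to\infty$ proves the lemma.
\end{proof}

We also need the fact that small sets are sparse. For each $\epsilon>0$ there
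is $\gamma>0$ such that w.h.p.
\begin{equation}\label{sparse}
 \text{every set of }k\le\gamma N\text{ variables is met twice or more by at
 most }(1+\epsilon)k\text{ clauses.}
\end{equation}
Indeed, the mean number of offending sets of size $k$ is at most
$[O((k/N)^\epsilon)]^k$.

By Markov's inequality and a diagonal argument, we now fix a
\emph{deterministic} sequence of satisfiable formulas $F_N$ with all the
properties above. Their isolated variables have positive density and
equidistributed labels, they satisfy (\ref{sparse}), and the conclusions of
Lemmas~\ref{cost} and~\ref{self} hold along the sequence. Draw an infinite
sequence of independent uniform variables of $F_N$, called \emph{samples}.
Pass to a subsequence along which their labels, values, isolation, and the
order of their finite subsets converge in law. The limit is exchangeable, and
disjoint sets of samples are independent. By Lemma~\ref{cost}(ii) and
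compactness, the order of the subsets extends to a total order of the free
abelian group generated by symbols $e_1,e_2,\dots$, compatible with addition.
The events that we consider do not depend on the choice of this extension.
Trees are grafted on distinct samples, and (\ref{cavity}) holds in this group.

For $p\ne0$ in the group, define its \emph{rank} and its \emph{date} by
\[
 \rk(p)=\lim_{m\to\infty}\frac1m\#\{i\le m:\ e_i>|p|\},\qquad
 \tau(p)=\inf\{t_w:\ w\text{ an isolated sample},\ e_w<|p|\},
\]
with $\inf\emptyset=1$. Put $\tau(0)=\infty$. Both quantities are
nonincreasing in $|p|$, so strong fields have small rank and early date. The
ranks of the samples are independent and uniform on $[0,1]$, as for any
exchangeable total order. Any fixed infinite set of samples gives the same
ranks and dates, so those of elements built on disjoint sets of samples are
independent. By (\ref{read}), dates are the limits of labels of first
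differences. In particular $\tau(e_v)\le t_v$ and $\tau(h_v)\le t_v$, and
$\tau(e_v)=t_v$ if $v$ is isolated. An isolated sample costs more than any two
isolated samples of larger label together. This gives
\begin{equation}\label{ultra}
 \tau(p+q)\ge\min\big(\tau(p),\tau(q)\big),\quad
 \text{with equality if }\tau(p)\ne\tau(q).
\end{equation}

Let $\phi(t)=\Prob(\tau(e_1)\le t)$ be the fraction of variables frozen at
date $t$. It is right-continuous, $\phi(0^-)=0$ and $\phi(t)\ge t$. By
Lemma~\ref{self}, applied to one tree and many trees of depth 0, the rank of
$h$ is uniform and its date has distribution function $\phi$, at every depth.
Almost surely $\tau(h)\le t$ exactly when $\rk(h)\le\phi(t)$. It follows from
(\ref{cavity}) that the ranks of the warnings received by an inner variable
form a Poisson process, with mean $\Lambda(x)$ on $[0,x]$. Their signs are
fair and independent.

\head{Equation of state.}
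Call $t$ \emph{tied} if $\tau(e_1)\le t<\tau(e_1-e_2)$ with positive
probability. Call it \emph{singular} if it is tied or is a jump of $\phi$. The
date 1 is not singular. By (\ref{ultra}), $t$ is not tied if $\phi$ has no
jump in $[0,t]$. If $t$ is not tied, then almost surely
\begin{equation}\label{negl}
 \rk(p+q)=\rk(p)\quad\text{whenever}\quad\tau(p)\le t<\tau(q).
\end{equation}
Otherwise two samples would lie between $|p|$ and $|p+q|$. They would have
date at most $t$ and differ by less than $|q|$.

Suppose that $t$ is not tied, and that a warning $u_C$ at the root has date at
most $t$. If $\tau(h)>t$, then (\ref{negl}) shows that $u_C$ has the same rank
as the sum of the other terms of $h$. This has probability zero, by the Mecke
formula and independence. So $\tau(h)>t$ exactly when the label of the root
and the dates of all its warnings exceed $t$. Thus
$1-\phi(t)=(1-t)e^{-\Lambda(\phi(t))}$, that is,
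\begin{equation}\label{state}
 \theta(\phi(t))=t\quad\text{if $t$ is not tied,}\qquad
 \text{where }\ \theta(x)=1-(1-x)\,e^{\Lambda(x)}.
\end{equation}
We have $\theta'=(1-\delta_2)e^\Lambda$, and this is where $\alpha>\aR$
enters. There are $0<x_1<x_2<1$ such that $\theta$ increases on $[0,x_1]$,
decreases on $[x_1,x_2]$ and increases on $[x_2,1]$. If $\phi$ had no jump, it
would go continuously from 0 to 1, and (\ref{state}) would make $\theta$
increasing. So $\phi$ has a jump. Let $t_*$ be the infimum of the jumps.
Introduce the potential
\[
 G_t(x)=\int_0^x\big[1-y-(1-t)e^{-\Lambda(y)}\big]\,\dd\Lambda(y)
 =\int_0^x\big[t-\theta(y)\big]e^{-\Lambda(y)}\,\dd\Lambda(y).
\]
The next lemma says that no jump occurs before the date given by the Maxwell
construction.

\begin{lemma}\label{maxwell}
If $t\ge t_*$, $x_+\ge x_2$ and $\theta(x_+)=t$, then $x_+$ maximizes $G_t$ on
$[0,1]$.
\end{lemma}

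\begin{proof}
We first show that, at every jump $s$,
\begin{equation}\label{area}
 G_s(\phi(s))\ge G_s(\phi(s^-)).
\end{equation}
Call a warning at the root \emph{pivotal} if reversing its sign reverses the
sign of $h$. Equivalently, it exceeds the absolute value of the sum of the
other terms. Since $\rk(h)$ is uniform, the Mecke formula shows that the mean
number of pivotal warnings of date $s$ is
$\int_{\phi(s^-)}^{\phi(s)}(1-x)\,\dd\Lambda(x)$.

On the other hand, consider the event that the label of the root exceeds $s$,
no warning has date less than $s$, and $k\ge1$ warnings have date $s$. Its
probability is $(1-s)[e^{-\Lambda(\phi(s^-))}-e^{-\Lambda(\phi(s))}]$. On this
event, view $\sgn h$ as a function of the $k$ signs. Each of the $k$ warnings
dominates the sum of all terms of later date. So $h>0$ if the first sign is
$+1$ and the signed sum of the other $k-1$ is nonnegative, and symmetrically
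for $h<0$. The rarer sign of $h$ thus has probability
$\mu\in[\frac14,\frac12]$. By the edge-isoperimetric inequality of the cube
\cite{Harper}, a function taking one of its two values with probability $\mu$
has on average at least $2\mu\log_2(1/\mu)$ pivotal coordinates. This is at
least 1 here. Comparing the two counts gives (\ref{area}).

Before $t_*$, $\phi$ is continuous and obeys (\ref{state}). So
$x_-=\phi(t_*^-)$ satisfies $x_-\le x_1$ and $\theta(x_-)=t_*$, and it
maximizes $G_{t_*}$ on $[0,x_1]$. We claim that
$G_{t_*}(y)\ge G_{t_*}(x_-)$ for some $y\ge x_1$. This is clear if $x_-=x_1$,
so let $x_-<x_1$.

Suppose that $t_*$ is not itself a jump. For $s>t_*$, let $Q$ be the set of
jumps in $(t_*,s]$, and $m>0$ their total height. By (\ref{ultra}), almost
surely $\tau(h)\in Q$ only if the earliest term of $h$ is a warning with date
in $Q$. Hence $m\le(1-x_-)\Lambda'(\phi(s))\,m$. This is false for $s$ close
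to $t_*$, because $\delta_2(x_-)<1$. So $t_*$ is a jump. Since $G_{t_*}$
decreases strictly on $[x_-,x_1]$, (\ref{area}) proves the claim with
$y=\phi(t_*)$.

For $t\ge t_*$, the function $G_t-G_{t_*}$ is nondecreasing. So $G_t$ has a
global maximum in $[x_1,1]$. By the variations of $\theta$, it is attained at
$x_+$, or else at $x_1$ with $t<\theta(x_1)$. The second case is impossible,
as $G_t'(x_1)<0$ there.
\end{proof}

The Maxwell condition will be used through the following estimate.

\begin{lemma}\label{rate}
If $x_+\ge x_2$, $\theta(x_+)=t$ and $x_+$ maximizes $G_t$, then
\[
 \rho(t,x_+):=(1-t)\max_{0\le x\le x_+}\Lambda'(x)\,
 e^{-[\Lambda(x)+\Lambda(x_+)]/2}<1 .
\]
\end{lemma}

\begin{proof}
We may assume $t<1$. Put $\lambda=\Lambda(x)$, $b=\Lambda(x_+)$ and
$\beta=\frac{K-2}{K-1}\in[\frac12,1)$. Then $\Lambda'(x)=\lambda^\beta/c$ for
a constant $c$, and the maximum is attained at $\lambda=\min(b,2\beta)$. If
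$b\le2\beta$, then $\rho=\delta_2(x_+)$. This is less than 1 unless $x_+=x_2$,
and in that case $G_t$ would be decreasing just before $x_+$.

Let $b>2\beta$, so that $\rho=(1-t)(2\beta/e)^\beta e^{-b/2}/c$. Integration
by parts turns $G_t(x_+)\ge G_t(0)$ into
$\int_0^b\lambda\,[c\lambda^{-\beta}-(1-t)e^{-\lambda}]\,\dd\lambda\ge0$.
Therefore
\[
 \frac1\rho\ge H(b):=(2-\beta)\Big(\frac{eb}{2\beta}\Big)^\beta
 \int_0^1s\,e^{b(1/2-s)}\,\dd s .
\]
We have $(\ln H)'=\beta/b+\frac12-\bar s(b)$, where $\bar s(b)$ is the mean of
the density proportional to $se^{-bs}$ on $[0,1]$. This mean decreases with
$b$, from $\bar s(0)=\frac23$, and
$\bar s(3)=(2-17e^{-3})/(3-12e^{-3})<\frac12$. Since $\beta/b\ge\frac16$ for
$b\le3$, the function $H$ is increasing. Finally,
\[
 H(2\beta)=(2-\beta)\int_0^1s\,e^{2\beta(1-s)}\,\dd s
 \ge(2-\beta)\Big(\frac12+\frac\beta3+\frac{\beta^2}6\Big)
 =1+\frac{\beta-\beta^3}6>1.\qedhere
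\]
\end{proof}

Let $t^*\ge t_*$ be the supremum of the singular dates, and
$x_+=\phi(t^*)$. After $t^*$, the function $\phi$ is continuous, obeys
(\ref{state}) and reaches 1. So $\theta(x_+)=t^*$ and $\theta$ increases on
$[x_+,1]$, that is, $x_+\ge x_2$. By Lemmas~\ref{maxwell} and~\ref{rate} we
can fix $\rho_0$ with $\rho(t^*,x_+)<\rho_0<1$. We can then find $s\le t^*\le t$
such that
\begin{equation}\label{st}
 s<t,\qquad s\text{ is singular},\qquad t\text{ is not},\qquad
 \rho(t,\phi(t))\le\rho_0,
\end{equation}
with $t-s$ as small as we wish.

\head{Rearrangements.}
It remains to show that (\ref{st}) is impossible. Flipping a frozen variable
forces a tree of further flips \cite{Sem}. By (\ref{sparse}), a small set of
flips can branch only rarely; this is the mechanism used in \cite{MR} to prove
that variables are frozen. We show that $\rho_0<1$ forces frequent branching.

In $F_N$, say that a clause $C$ \emph{supports} $v$ if two conditions hold.
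First, $v$ is the only variable that satisfies $C$ in $\sigma^*$. Second, in
$F_N-C$ the other literals of $C$ are still false in the first solution, and
their variables have freezing dates at most $t$. By Lemma~\ref{self}, and
since $t$ is not a jump, the supports near a uniform variable can be read on a
grafted tree. There the supports of the root are the child clauses whose
warning has date at most $t$ and the sign of $h$. The same rule, with $h_a$ in
place of $h$, applies to every child $a$ of a support, and so on downwards.

For $0<y<1<z$, put $Z_v=0$ at the leaves and
\[
 Z_v=z\,\mathbf 1\{t_v>s\}\prod_C\Big(y+\sum_aZ_a\Big)
\]
at inner variables. The product is over the child clauses whose warning has
date at most $t$ and the sign of $h_v$. The sum is over the children of $C$.
We write $Z$ for the value at the root.

\begin{lemma}\label{moment}
There are $y,z$ such that, if $t-s$ is small enough in {\rm(\ref{st})}, then
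$\E[Z;\,\tau(h)\le t]$ is bounded uniformly in the depth $r$.
\end{lemma}

\begin{proof}
Let $X_r=\E[Z\,e^{-L\rk(h)};\,\tau(h)\le t]$ at depth $r$, where $L$ will be
large. Then $X_0=0$. Implied constants depend only on $K$ and $\alpha$. At
depth $r+1$, the sum of $y+\sum_aZ_a$ over all warnings of date at most $t$ at
the root has mean $w=O(y+e^LX_r)$. Assume $w\le1$. Roots with at least two
supports contribute at most $z\sum_{k\ge2}w^k/k!\le zw^2$ to $X_{r+1}$. Roots
with label in $(s,t]$ contribute at most $z(t-s)e^w$.

Since $|h|$ is at most the sum of the terms that have the sign of $h$, the
remaining roots have label above $t$ and exactly one support $C$. Let $q$ be
the sum of the absolute values of the other terms of that sign, so that
$\tau(q)>t$. Then $|h|$ and all opposite warnings are at most $u_C+q$. Put
$x=\rk(u_C)\le\phi(t)$. By (\ref{negl}), $\rk(h)\ge x$ and no opposite warning
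has rank below $x$. Moreover, no other warning of the same sign has rank below
$\phi(t)$. Given $C$, these conditions on the label and on the other warnings
have probability
\[
 (1-t)\,e^{-[\Lambda(x)+\Lambda(\phi(t))]/2}.
\]
The term $y$ of the factor of $C$ contributes $z\,O(y)$. For the term $Z_a$,
note that $x$ is the maximum of $x_a=\rk(h_a)$ and of $K-2$ independent uniform
ranks. The case $x=x_a$ has probability $x_a^{K-2}$. Together with the factor
$K\alpha\,2^{1-K}(K-1)$ from the Mecke formula, the signs of the children and
the choice of $a$, this makes $\Lambda'(x_a)$. So this case contributes at
most $z\rho_0X_r$. The case $x>x_a$ contributes $z\,O(1/L)X_r$, because
$\int_{x_a}^1e^{-Lx}\dd x\le e^{-Lx_a}/L$. Altogether,
\[
 X_{r+1}\le z\Big[\big(\rho_0+O(1/L)\big)X_r+O(y+t-s)
 +O\big((y+e^LX_r)^2\big)\Big].
\]
Choose $L$ and $z>1$ so that the coefficient of the linear term in $X_r$ is
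less than 1. Then choose $\xi>0$ small, and finally $y$ and $t-s$ much
smaller. By induction $X_r\le\xi$ for all $r$.
\end{proof}

Fix such $y,z,s,t$. For a variable $j$ of $F_N$, let $S_j$ be the set where
$\sigma^{\{j\}}$ differs from $\sigma^*$. Since $s$ is singular, there are
$c>0$ and a set $I$ of at least $cN$ variables with the following properties,
uniformly in $j\in I$: $|S_j|=o(N)$, the freezing date of $j$ is at most
$s+o(1)$, and all the $S_j$ contain the same variables of label below
$s-o(1)$. If $s$ is a jump, take variables of freezing date $s+o(1)$. If $s$
is tied, fix a suitable second sample, and take first samples that are tied
with it. In both cases the bound on $|S_j|$ comes from Lemma~\ref{cost}(i). It
follows that $U=\bigcup_{j\in I}S_j$ contains only $o(N)$ variables of label
at most $s$.

List $I$ in any order, and put each $v\in U$ in the \emph{block} of the first
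$j$ such that $v\in S_j$. For this $j$, the solution $\sigma^{\{j\}}$ satisfies
each support of $v$, so that support contains another variable $a\in S_j$.
Choose one, and draw an arrow $v\to a$. Distinct arrows come from distinct
clauses. Blocks have size $o(N)$, and no arrow leads to a later block.

For every fixed $r$, all but $o(N)$ variables of $I$ start a directed path of
length $r$. To see this, take $s'\in(s,t)$ and look at the tree. If
$\tau(h_v)\le s'<t_v$, some warning with the sign of $h_v$ has date at most
$s'$. Its clause supports $v$, and the fields of all its children have date at
most $s'$. So a path from $j\in I$ can be continued for $r$ steps, unless it
meets a variable of $U$ with label at most $s'$. This concerns at most
$(O_r(s'-s)+o(1))N$ starting points, and $s'-s$ is arbitrarily small.

We now extract a part of $U$ that branches often. The argument is a directed
version of the extraction of a nonamenable subgraph from anchored expansion
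\cite{BLS,Vir}. Choose $\epsilon>0$ with $1/\epsilon$ an integer and
$zy^\epsilon\ge1$. Define on $U$
\begin{equation}\label{psi}
 \Psi_0(v)=-1,\qquad
 \Psi_{r+1}(v)=\max\Big(-1,\ \epsilon+\sum_{v\to a}\Psi_r(a)\Big).
\end{equation}
These numbers are multiples of $\epsilon$ and are nondecreasing in $r$.
Suppose that the ball of radius $r$ around $v$ is a tree, and contains no
variable of $U$ with label at most $s$. This excludes $o(N)$ variables.
Induction then gives $y^{-\Psi_r(v)}\le y+Z_v$, where $Z_v$ is computed from
the supports in the ball. A variable without support has $\Psi_r\le\epsilon$,
and a root with a support has $\tau(h)\le t$ because $t$ is not tied. By
Lemmas~\ref{self} and~\ref{moment} and Markov's inequality,
\begin{equation}\label{tight}
 \limsup_N\frac1N\,\#\{v\in U:\ \Psi_r(v)>m\}=O(y^m)\qquad(m\ge1),
\end{equation}
uniformly in $r$. If $\Psi_r(v)\le m$, the sequence
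$\Psi_0(v),\dots,\Psi_r(v)$ changes at most $(m+1)/\epsilon$ times. So some
step before $r$ changes at most a fraction
$O(y^m)+(m+1)/(\epsilon r)+o(1)$ of the $N$ variables. Let $m$ and $r/m$ tend
to infinity slowly. We obtain a function $\Psi$ on $U$ that obeys
(\ref{tight}) and is a fixed point of (\ref{psi}), except at $o(N)$
\emph{exceptional} variables.

Call $v$ \emph{negative} if $\Psi(v)<0$. Let $B$ be the set of negative
variables with at least two arrows to negative variables. If $v$ is negative
and not exceptional, it has an arrow to a negative variable $a$. If it has
only one, then $\Psi(a)\le\Psi(v)-\epsilon$. So every negative variable starts
a directed path of at most $1/\epsilon$ variables that ends in $B$ or at an
exceptional variable.

The set $B$ is large. Suppose that $j$ starts a directed path of length $r$,
and that no negative or exceptional variable lies within distance $r$ of $j$.
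Then $\Psi(j)\ge\epsilon r$. For a large fixed $r$, this is the case for fewer
than $cN/2$ variables, by (\ref{tight}). So a positive fraction of all
variables lie within a fixed distance of $B$ or of an exceptional variable.
Therefore $|B|\ge c'N$ along a subsequence, for some $c'>0$.

Fix $0<\zeta<c'$. Take the first blocks, until they contain $(\zeta+o(1))N$
variables of $B$; call this set $B_0$. From each variable of $B_0$, follow two
arrows to negative variables, and continue along the paths just described.
These paths stay in the blocks that we took, so they end in $B_0$ or at an
exceptional variable. Let $Y$ consist of $B_0$ and all these paths. Then
$|Y|\le3|B_0|/\epsilon$. Each variable of $Y$ that is not exceptional has an
arrow into $Y$, and each variable of $B_0$ has two. Hence at least
\[
 |Y|+|B_0|-o(N)>(1+\epsilon/4)\,|Y|
\]
clauses meet $Y$ twice or more. For $\zeta$ small enough this contradicts
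(\ref{sparse}). The assumption $\chi_N\to0$ is thus untenable along any
subsequence, and (b) is proved.

\head{Universality of the threshold.}
We finally prove the Corollary. Expand a square-integrable map as
$f=\sum_kf_k$ in orthogonal (Charlier) polynomials of the clause
multiplicities, with $f_k$ of degree $k$. Then $f_0+\dots+f_D$ is the best
approximation of $f$ of degree at most $D$. Write
$\nabla_Cf=f(F+C)-f(F)$. For independent random clauses $C,C'$ one has
\cite[Ch.~18]{LP}
\[
 \sum_kk\,\E\|f_k\|^2=\alpha N\,\E\|\nabla_Cf\|^2,\qquad
 \sum_kk(k-1)\,\E\|f_k\|^2=(\alpha N)^2\,\E\|\nabla_C\nabla_{C'}f\|^2 .
\]

In case (a), let $f$ be an accurate local rule, modified to output $+1$
whenever the ball has more than $m$ variables. For large $m$ this adds little
error. Each output changes with probability at most $Km/N$ when $C$ is added,
so $\E\|\nabla_Cf\|^2\le4Km$. By the first identity, the terms of degree above
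$D$ have total weight at most $4\alpha KmN/D$, which is small for a large
constant $D$.

In case (b), take $f=\sigma^*$ and $w_k=\E\|f_k\|^2/N$. Then $\sum w_k\le1$,
$\sum kw_k\ge\alpha N\chi_N$, and $\sum k^2w_k\le17(\alpha N)^2$ for large
$N$. With $D=\alpha N\chi_N/2$, the Cauchy--Schwarz inequality gives
$\sum_{k>D}w_k\ge\chi_N^2/68$. Lastly, by the triangle inequality between the
outputs on $F$ and on $F+C$, a stable algorithm errs on at least
$(\chi_N/2-o(1))N$ variables on average. This proves the Corollary.

Unit propagation, local rules, stable algorithms and polynomials of sublinear
degree therefore share one threshold for computing the first solution. These
bounds do not apply to arbitrary polynomial-time algorithms, and they say
nothing against finding some other solution, which remains easy beyond $8/3$
\cite{FS,KKL}.

The critical point itself is not covered by the Theorem. Also, the proof of
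(b) uses compactness and gives no numerical bound on $\chi_N$. It would be
interesting to know whether the order parameter vanishes continuously as
$\alpha$ decreases to $\aR$, and how its finite-size scaling is related to the
window of width $N^{-1/3}$ found in \cite{DM}. One may also ask whether the
thresholds of more elaborate heuristics are transitions of other canonical
solutions.

\end{document}
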